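# Differential Game Logic for Subgame-Perfect Equilibria with Liminf Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper introduces the logic $\mathsf{dGL}_{eq}$ for hybrid games among any finite number $n$ of players with real-valued payoffs. Moves are observed and may be simultaneous. A play that repeats a loop forever pays the limit inferior of a term, which covers discounted and mean payoffs. The logic expresses that a payoff vector is realized by a subgame-perfect $\varepsilon$-equilibrium in pure strategies whose payoffs are finite in every subgame, including the exact case $\varepsilon=0$. A compositional proof calculus is shown to be sound and complete relative to any differentially expressive logic. It proves every formula equivalent to a formula of zero-sum differential game logic $\mathsf{dGL}$ that is only $O(n^2)$ times larger. Semi-competitive differential game logic turns out to be a special case with two players and four payoff vectors. The limit inferior cannot be exchanged for the limit superior. With limsup payoffs, no sound effective calculus is complete relative to $\mathsf{dGL}$, even for two players and bounded payoffs.

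## 1 Introduction

Cyber-physical agents that share a road, an airspace or a power supply are rarely pure opponents. Differential game logic $\mathsf{dGL}$ [14] treats them as such, and so misses cooperation that is in everybody's interest. Butte and Platzer addressed this with the semi-competitive logic $\mathsf{dGL}_{sc}$ [6], in which two players have separate goals. Their main theorem gives a sound and relatively complete calculus for it. They later obtained such a calculus for the coalitions of three players [7].

In both logics a goal is true or false, and it is judged when the game ends. A player who never leaves a loop simply loses. Many controllers, however, are meant to run forever and are judged by a quantity, such as their average energy consumption. Whether such agents cooperate depends on what they can credibly threaten to do later.

This paper extends relative completeness to that setting. The logic $\mathsf{dGL}_{eq}$ describes subgame-perfect $\varepsilon$-equilibria of $n$-player hybrid games in which infinite plays have liminf payoffs. Strategies are pure, and equilibrium payoffs must be finite in every subgame, which is automatic for bounded payoffs. There are three results.

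1. $\mathsf{dGL}_{eq}$ has a sound, compositional and relatively complete calculus, which reduces it to $\mathsf{dGL}$ with linear overhead for fixed $n$ (Theorems 2–4).
2. The modalities of $\mathsf{dGL}_{sc}$ describe the unique equilibrium payoff for one particular payoff table (Theorem 1).
3. With limsup in place of liminf, neither the reduction nor any sound effective calculus complete relative to $\mathsf{dGL}$ exists (Theorem 5).

The main difficulty is the quantifier pattern of limits. The condition $\liminf u\le y$ asks that certain events occur infinitely often, which two nested loops can check. The condition $\liminf u\ge y$ has the form $\forall\exists\forall$. For liminf payoffs it is needed only on plays where everybody eventually follows the equilibrium. Such a play is known in advance, so its rate of convergence can be certified. For limsup payoffs the $\forall\exists\forall$ condition falls on the deviating plays instead, and there it is strong enough to define truth in $\mathsf{dGL}$.

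Section 2 discusses related work and Section 3 recalls $\mathsf{dGL}$. Section 4 defines $\mathsf{dGL}_{eq}$, and Section 5 relates it to $\mathsf{dGL}_{sc}$. Section 6 presents the calculus, its completeness and the limsup obstruction. Longer proofs are in the appendix.

## 2 Related Work

Game theory has long described equilibria by promised continuation payoffs, notably in the work of Abreu, Pearce and Stacchetti [2]. Flesch and Predtetchinski characterize the subgame-perfect plays of Borel games with finitely many payoff values [9]. They also relate the existence of equilibria to zero-sum Borel games [10]. The plans of Section 4 follow these ideas. The additional task here is to express the winning condition with the loops of $\mathsf{dGL}$, and Theorem 5 shows that this already fails for some bounded Borel payoffs.

On finite graphs, Meunier [12] decides the existence of equilibria by a game between a prover and a challenger. Brice, Raskin and van den Bogaard treat mean payoffs [4], and Bruyère et al. treat $\omega$-recognizable preferences [5]. Strategy logic expresses equilibria for temporal objectives [8]. The roles of Angel and Demon below are those of prover and challenger. These works give algorithms for finite arenas, whereas hybrid games have uncountably many states and actions.

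Among program logics, Pauly [13] gives a sound and complete Hoare calculus for subgame-perfect equilibria of while programs. The simultaneous choice and the use of an outcome variable are taken from there. His assertions are semantic sets, and the specification does not prescribe the outcomes of infinite runs. Prescribed payoffs for infinite runs are the main concern here.

The closest logics are $\mathsf{dGL}_{sc}$ [6] and the three-player logic $\mathsf{dGL}_3$ [7], from which the player indices on games are borrowed. Both obtain completeness by a provable reduction to $\mathsf{dGL}$, and so does this paper. Their reductions only reassign control within the given game, which cannot work for general payoffs (Remark 1). Since $\mathsf{dGL}_3$ translates to $\mathsf{dGL}$, its formulas also have equivalents in $\mathsf{dGL}_{eq}$. The correspondence of $\mathsf{dGL}$ with fixpoint logic [1], and of fixpoint logic with Boolean combinations of $\Sigma^0_2$ winning conditions [3], explains why a boundary like Theorem 5 is plausible. Its proof uses Tarski's diagonal argument directly.

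## 3 Preliminaries

The hybrid games and formulas of $\mathsf{dGL}$ [14] are

$$\gamma::=x:=e\mid x'=f(x)\,\&\,Q\mid ?Q\mid\gamma_1\cup\gamma_2\mid\gamma_1;\gamma_2\mid\gamma^d\mid\gamma^*$$

$$P,Q::=e\ge\tilde e\mid\neg P\mid P\wedge Q\mid\forall xP\mid\exists xP\mid\langle\gamma\rangle P\mid[\gamma]P.$$

Terms are polynomials with rational coefficients, and states assign reals to variables. Formulas are identified with their sets of true states where convenient. The formula $\langle\gamma\rangle P$ holds on Angel's winning region $\varsigma_\gamma(P)$. For an assignment or a differential equation, $\varsigma_\gamma(X)$ consists of the states from which some execution ends in $X$. The other cases are

$$\varsigma_{?Q}(X)=Q\cap X,\qquad \varsigma_{\gamma_1\cup\gamma_2}(X)=\varsigma_{\gamma_1}(X)\cup\varsigma_{\gamma_2}(X),$$

$$\varsigma_{\gamma_1;\gamma_2}(X)=\varsigma_{\gamma_1}(\varsigma_{\gamma_2}(X)),\qquad \varsigma_{\gamma^d}(X)=\varsigma_\gamma(X^{\mathbf C})^{\mathbf C}.$$

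The region $\varsigma_{\gamma^*}(X)$ is the least fixpoint of $V\mapsto X\cup\varsigma_\gamma(V)$. It is the union of the ordinal *stages* $V^\xi=X\cup\varsigma_\gamma(\bigcup_{\zeta<\xi}V^\zeta)$. The formula $[\gamma]P$ holds on Demon's region $\delta_\gamma(P)$, where $\delta_\gamma(X)=\varsigma_\gamma(X^{\mathbf C})^{\mathbf C}$.

Three abbreviations are used:

- $x:=*$ stands for $x:=0;\,x'=1;\,x'=-1$.
- $\gamma_1\cap\gamma_2$ stands for $(\gamma_1^d\cup\gamma_2^d)^d$.
- $\gamma^\times$ stands for $((\gamma^d)^*)^d$. The region $\varsigma_{\gamma^\times}(X)$ is the union of all $Z$ with $Z\subseteq X\cap\varsigma_\gamma(Z)$.

Besides first-order reasoning and axioms for assignments and differential equations, the $\mathsf{dGL}$ calculus has these *structural* axioms and rules:

$$[\gamma]P\leftrightarrow\neg\langle\gamma\rangle\neg P,\qquad \langle?Q\rangle P\leftrightarrow Q\wedge P,\qquad \langle\gamma^d\rangle P\leftrightarrow\neg\langle\gamma\rangle\neg P,$$

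$$\langle\gamma_1\cup\gamma_2\rangle P\leftrightarrow\langle\gamma_1\rangle P\vee\langle\gamma_2\rangle P,\qquad \langle\gamma_1;\gamma_2\rangle P\leftrightarrow\langle\gamma_1\rangle\langle\gamma_2\rangle P,$$

$$P\vee\langle\gamma\rangle\langle\gamma^*\rangle P\leftrightarrow\langle\gamma^*\rangle P,\qquad \mathrm{M}\ \frac{P\to Q}{\langle\gamma\rangle P\to\langle\gamma\rangle Q},\qquad \mathrm{FP}\ \frac{P\vee\langle\gamma\rangle Q\to Q}{\langle\gamma^*\rangle P\to Q}.$$

A logic $L$ closed under first-order connectives is *differentially expressive* if every $\mathsf{dGL}$ formula has an equivalent in $L$, provably so for modalities of differential equations. An example is $\mathsf{dGL}$ itself.

**Fact 1** ([14]). *The $\mathsf{dGL}$ calculus is sound. For every differentially expressive $L$, it proves every valid $\mathsf{dGL}$ formula from valid formulas of $L$.*

The logic $\mathsf{dGL}_{sc}$ has modalities $\langle\gamma\rangle(P,Q)$ and $[\gamma](P,Q)$, where $P$ is Angel's goal and $Q$ is Demon's. Only the following characterization is needed, in which $\gamma^{-d}$ is $\gamma$ with all dual operators erased.

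**Fact 2** ([6, Lemma 4]). *The formula $\langle\gamma\rangle(P,Q)$ holds exactly on $\varsigma_{\gamma^{-d}}(P\cap Q)\cup\varsigma_\gamma(P)$. The formula $[\gamma](P,Q)$ holds exactly on $\varsigma_{\gamma^{-d}}(P\cap Q)\cup\delta_\gamma(Q)$.*

In particular, every $\mathsf{dGL}_{sc}$ formula has a $\mathsf{dGL}$ equivalent. The axiom of choice is used freely when strategies are combined.

## 4 Equilibrium Differential Game Logic

### 4.1 Promises and Deviations

Fix players $1,\dots,n$. An equilibrium can be viewed as a recommendation that survives every deviation. In $\mathsf{dGL}_{eq}$, Angel makes the recommendations and Demon decides what the players actually do. Angel's obligations are kept in a *ledger* $\Lambda$, a tuple of distinct variables:

- $\eta$ is the tolerance.
- $y=(y_1,\dots,y_n)$ is the payoff promised if nobody deviates any more.
- $b_i$ bounds the payoff of player $i$ if nobody but $i$ deviates any more.
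- $k_0$ counts all steps with a deviation, and $k_i$ counts those with a deviation by someone other than $i$.

Thus an increase of $k_0$ releases Angel from the promise $y$, and an increase of $k_i$ releases her from the bound $b_i$.

### 4.2 Syntax

**Definition 1 (Syntax).** The *$n$-player games* are

$$\begin{aligned}\alpha,\beta::={}&x:=e\mid\{x'=f(x)\,\&\,Q\}_i\mid(x_i:\in A_i)_{i\in I}\mid\mathsf{pay}(u)\\&\mid\mathsf{if}\ Q\ \mathsf{then}\ \alpha\ \mathsf{else}\ \beta\mid\alpha;\beta\mid\mathsf{while}_u\ Q\ \mathsf{do}\ \alpha.\end{aligned}$$

Here $Q$ and $A_i$ are $\mathsf{dGL}$ formulas, $u$ is an $n$-tuple of terms, $I$ is a nonempty set of players, and the $x_i$ are distinct. The logic $\mathsf{dGL}_{eq}$ extends the grammar of $\mathsf{dGL}$ by

- formulas $\mathsf{Eq}(\alpha,u,\varepsilon,w)$, where $\varepsilon$ is a term and $u,w$ are $n$-tuples of terms;
- atomic hybrid games $\alpha^\Lambda$, where no variable of the ledger $\Lambda$ occurs in $\alpha$.

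Evolution domain constraints remain $\mathsf{dGL}$ formulas.

In $\{x'=f(x)\,\&\,Q\}_i$, player $i$ chooses the duration. In $(x_i:\in A_i)_{i\in I}$, the players in $I$ simultaneously choose values subject to the constraints $A_i$. The case $I=\{i\}$ is written $x:\in_iA$. The game $\mathsf{pay}(u)$ ends the whole play with payoff $u$. The subscript of a loop gives the payoff for repeating it forever.

The formula $\mathsf{Eq}(\alpha,u,\varepsilon,w)$ says that $\alpha$, with final payoff $u$, has an $\varepsilon$-equilibrium with payoff $w$. Quantifying over $w$ gives statements about some or all equilibrium payoffs. Discounted and mean payoffs are obtained by keeping the running sum or average in a variable. A quotient can be computed by a choice with exactly one legal value.

**Example 1.** Two vehicles can recharge each other once per day with up to one unit. Giving a unit costs 1 and receiving it is worth 2. With $u=(2x_2-x_1,\,2x_1-x_2)$, let

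$$\alpha\equiv\mathsf{while}_u\ \top\ \mathsf{do}\ \big(x_1:=0;\ x_2:=0;\ \{x_1'=1\,\&\,x_1\le1\}_1;\ \{x_2'=1\,\&\,x_2\le1\}_2\big).$$

Each vehicle maximizes the daily gain that it secures in the long run. The formula $\mathsf{Eq}(\alpha,(0,0),0,(1,1))$ says that the gain from full mutual help can be sustained by credible threats.

### 4.3 Semantics

**Definition 2 (Game trees).** The tree $T_\alpha(\omega)$ of $\alpha$ in state $\omega$ is defined by recursion on $\alpha$. An inner node has a set of *movers* and one child for each tuple of their legal actions. Without movers it has one child. A leaf either carries a payoff or is *regular* and carries a final state.

- For $x:=e$, it is a regular leaf with the updated state. For $\mathsf{pay}(u)$, it is a leaf carrying the value of $u$.
- For $\{x'=f(x)\,\&\,Q\}_i$, player $i$ picks a duration, which leads to a regular leaf with the state reached. Legal durations are $0$ and all $a>0$ such that the solution exists and satisfies $Q$ on $[0,a]$.
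- For $(x_i:\in A_i)_{i\in I}$, each $i\in I$ picks a value $a_i$ such that $A_i$ holds in $\omega$ with $x_i$ set to $a_i$. If there is none, the only legal action is $0$. The regular leaf has every $x_i$ set to $a_i$.
- For a conditional, it is the tree of the branch selected by $Q$.
- For $\alpha;\beta$, every regular leaf of $T_\alpha(\omega)$ with state $\nu$ is replaced by $T_\beta(\nu)$.
- For $\mathsf{while}_u\ Q\ \mathsf{do}\ \alpha$, it is a regular leaf with state $\omega$ if $Q$ is false. Otherwise the root has no movers and begins a *round*. Its child is the root of $T_\alpha(\omega)$, in which every regular leaf with state $\nu$ is replaced by the tree of the loop in $\nu$. The root and the nodes where these rounds end are the *heads* of this *execution* of the loop.

A *play* is a maximal branch. It is regular if it ends in a regular leaf. By induction on $\alpha$, every infinite play passes infinitely many heads of exactly one loop execution. Its payoff for player $i$ is $\liminf u_i\in[-\infty,\infty]$, taken over these heads, where $u$ is the subscript of that loop.

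A *profile* recommends a tuple of legal actions at every inner node. The *deviators* on an edge are the movers whose action differs from the recommendation. The *conforming play from $h$* is the play through the node $h$ with no deviators after $h$.

**Definition 3 (Equilibrium).** Let regular plays pay the value of $u$ in their final state. Write $\mathrm{out}(\pi)$ for the payoff of a play $\pi$, and $\mathrm{val}(h)$ for the payoff of the conforming play from $h$. A profile is an *$\varepsilon$-equilibrium* if, for every node $h$, the vector $\mathrm{val}(h)$ is finite and

$$\mathrm{out}_i(\pi)\le\mathrm{val}_i(h)+\varepsilon$$

for every player $i$ and every play $\pi$ through $h$ on which nobody but $i$ deviates after $h$. The formula $\mathsf{Eq}(\alpha,u,\varepsilon,w)$ holds in $\omega$ if $T_\alpha(\omega)$ has an $\varepsilon$-equilibrium with $\mathrm{val}(\mathrm{root})=w$. Both $\varepsilon$ and $w$ are evaluated in $\omega$.

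This is ordinary subgame perfection, and a player may deviate infinitely often. Equilibria need not exist, so their existence is one of the things to be proved or refuted in the logic.

**Definition 4 (Plans).** A *plan* for $\alpha$ from $\omega$ is a profile on $T_\alpha(\omega)$ together with ledger values at all nodes. At the root these are the values in $\omega$. Along an edge without deviators, they stay the same. Along an edge with deviator set $D\ne\emptyset$, the tolerance $\eta$ stays the same, $y$ takes any new value in $\mathbb R^n$, and $k_0$ increases by one. Then, for each player $i$:

- if $D=\{i\}$, then $b_i$ becomes $\min(b_i,y_i+\eta)$ and $k_i$ stays the same;
- otherwise $b_i$ becomes $y_i+\eta$ and $k_i$ increases by one.

A play with payoff $p$ *honors the ledger* if the following hold.

- **(H1)** For every player $i$ with $k_i$ eventually constant, $p_i\le b_i$ from some node on.
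- **(H2)** If $k_0$ is eventually constant, then $p=y$ from some node on.

A plan *achieves* $X$ if all non-regular plays honor the ledger and all regular plays end in $X$. For the latter, the ledger variables of the final state are set to their values at the leaf. The region $\varsigma_{\alpha^\Lambda}(X)$ is the set of states from which some plan achieves $X$.

This region is monotone in $X$, so the clauses of Section 3 complete the semantics. Honoring the ledger depends only on a tail of the play. For a finite play it means that

$$K(p)\equiv\bigwedge_i(p_i=y_i\wedge p_i\le b_i)$$

holds at the last node.

## 5 Properties and Relation to $\mathsf{dGL}_{sc}$

Equilibria compare different plays with each other. The first lemma replaces this comparison by a condition on single plays.

**Lemma 1 (Equilibria as Plans).** *If no variable of $\Lambda$ occurs in $\alpha,u,\varepsilon,w$, then the following is valid:*

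$$\mathsf{Eq}(\alpha,u,\varepsilon,w)\leftrightarrow\langle\eta:=\varepsilon;\ y:=w;\ b:=w+\varepsilon;\ k:=0;\ \alpha^\Lambda\rangle K(u).$$

Assignments to tuples are componentwise. See Appendix A.1 for the proof.

To compare the logics, a hybrid game $\gamma$ of $\mathsf{dGL}$ is translated to a two-player game $\gamma^\circ$. A construct belongs to player $i=1$ (Angel) if it lies under an even number of dual operators, and to player $i=2$ (Demon) otherwise. Dual operators are erased, while assignments and sequential compositions are kept. Let $\ell_1=(-1,1)$ and $\ell_2=(1,-1)$. With a fresh variable $z$ and $B\equiv(z=0\vee z=1)$, put

$$\begin{aligned}(?Q)^\circ&\equiv\mathsf{if}\ Q\ \mathsf{then}\ z:=z\ \mathsf{else}\ \mathsf{pay}(\ell_i)\\ (x'=f(x)\,\&\,Q)^\circ&\equiv(?Q)^\circ;\ \{x'=f(x)\,\&\,Q\}_i\\ (\gamma_1\cup\gamma_2)^\circ&\equiv z:\in_iB;\ \mathsf{if}\ z=0\ \mathsf{then}\ \gamma_1^\circ\ \mathsf{else}\ \gamma_2^\circ\\ (\gamma^*)^\circ&\equiv z:\in_iB;\ \mathsf{while}_{\ell_i}\ z=1\ \mathsf{do}\ (\gamma^\circ;\ z:\in_iB).\end{aligned}$$

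A non-regular play is *blamed on* $i$ if it fails a test of $i$ or repeats a loop of $i$ forever. A strategy *forces* $X$ if each of its plays ends regularly in $X$ or is blamed on the opponent. The next lemma is the familiar operational reading of $\mathsf{dGL}$ (cf. [14]).

**Lemma 2 (Winning Strategies).** *Let $X$ be independent of $z$. In $T_{\gamma^\circ}(\omega)$, player 1 can force $X$ iff $\omega\in\varsigma_\gamma(X)$, and player 2 can force $X$ iff $\omega\in\delta_\gamma(X)$. Some play ends regularly in $X$ iff $\omega\in\varsigma_{\gamma^{-d}}(X)$.*

See Appendix A.2. Semi-competitive behavior can now be derived from subgame perfection. By Fact 2, it is no restriction to take tests and goals from $\mathsf{dGL}$.

**Theorem 1 (Embedding of $\mathsf{dGL}_{sc}$).** *Let $\gamma$ be a hybrid game and $P,Q$ formulas of $\mathsf{dGL}$. Let $\alpha$ be $\gamma^\circ$ followed by conditionals that pay*

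$$(2,2)\text{ if }P\wedge Q,\qquad(1,-1)\text{ if }P\wedge\neg Q,\qquad(-1,1)\text{ if }\neg P\wedge Q,\qquad(0,0)\text{ otherwise}.$$

*In every state, exactly one $w\in\mathbb R^2$ satisfies $\mathsf{Eq}(\alpha,(0,0),0,w)$. Moreover, $\langle\gamma\rangle(P,Q)$ holds iff $w_1>0$, and $[\gamma](P,Q)$ holds iff $w_2>0$.*

See Appendix A.3.

**Remark 1.** No formula like the one in Fact 2 exists for general payoffs. Take the payoffs $p=(1,2)$, $q=(0,0)$ and $r=(2,1)$, and let $\cup_i$ denote a choice of player $i$. Consider

$$r\cup_2(p\cup_1q)\qquad\text{and}\qquad(r\cup_2p)\cup_1(r\cup_2q).$$

However the two players are assigned to Angel and Demon, distributivity gives both games the same winning regions for every set of outcomes. Yet their unique equilibrium payoffs are $p$ and $r$, respectively.

## 6 Proof Calculus

The calculus contains the $\mathsf{dGL}$ calculus for $\mathsf{dGL}$ formulas. For arbitrary formulas it has propositional reasoning, the monotonicity rules for $\forall$ and $\exists$, and the structural axioms and rules of Section 3. To these it adds the equivalence of Lemma 1 and one axiom

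$$\langle\alpha^\Lambda\rangle P\leftrightarrow\langle\tau(\alpha)\rangle P$$

for each game construct. The hybrid game $\tau(\alpha)$ is defined below and mentions each immediate subgame of $\alpha$ once.

The *auxiliary variables* introduced by $\tau(\alpha)$ must be distinct, must not occur in $\alpha$ or $\Lambda$, and must not be free in $P$. As usual, a variable is not free if it is assigned or quantified before every read, and truth depends only on free variables [15]. All variables occurring in $\alpha^\Lambda$ or in an $\mathsf{Eq}$ formula count as being read there.

**Games without decisions.**

$$\begin{aligned}\tau(x:=e)&\equiv x:=e\\ \tau(\mathsf{pay}(u))&\equiv\ ?K(u);\ (?\bot)^d\\ \tau(\alpha;\beta)&\equiv\alpha^\Lambda;\ \beta^\Lambda\\ \tau(\mathsf{if}\ Q\ \mathsf{then}\ \alpha\ \mathsf{else}\ \beta)&\equiv(?Q;\alpha^\Lambda)\cup(?\neg Q;\beta^\Lambda)\end{aligned}$$

**Moves.** For a differential equation or a choice with movers $I$, Angel recommends $\bar a=(\bar a_i)_{i\in I}$ and Demon plays $a=(a_i)_{i\in I}$:

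$$\tau(\alpha)\equiv\bar a:=*;\ ?A(\bar a);\ (a:=*;\ ?A(a))^d;\ \mathit{upd};\ \mathit{eff}.$$

For $\{x'=f(x)\,\&\,Q\}_i$, let $\mathit{run}\equiv t:=0;\{x'=f(x),t'=1\,\&\,Q\};?(t=a_i)$ and put

$$A(a)\equiv a_i=0\vee\langle\mathit{run}\rangle\top,\qquad\mathit{eff}\equiv\ ?(a_i=0)\cup\mathit{run}.$$

For $(x_i:\in A_i)_{i\in I}$, the game $\mathit{eff}$ assigns $x_i:=a_i$ for all $i\in I$, and

$$A(a)\equiv\bigwedge_{i\in I}\big(\langle x_i:=a_i\rangle A_i\vee(a_i=0\wedge\forall x_i\neg A_i)\big).$$

Let the quantifier-free formula $O_i$ say that $a$ and $\bar a$ differ exactly in component $i$. It is $\bot$ for $i\notin I$. With $\min$ abbreviating a case distinction, put

$$\begin{aligned}\mathit{upd}&\equiv\ ?(a=\bar a)\cup\big(?(a\ne\bar a);\ y:=*;\ k_0:=k_0+1;\ \mathit{upd}_1;\dots;\mathit{upd}_n\big)\\ \mathit{upd}_i&\equiv\big(?O_i;\ b_i:=\min(b_i,y_i+\eta)\big)\cup\big(?\neg O_i;\ b_i:=y_i+\eta;\ k_i:=k_i+1\big).\end{aligned}$$

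**Loops.**

$$\begin{aligned}\tau(\mathsf{while}_u\,Q\,\mathsf{do}\,\alpha)\equiv{}&r:=0;\ \kappa:=k_0-1;\ \big((?Q)^d;\mathit{phase}\big)^\times;\ (?\neg Q)^d\\ \mathit{phase}\equiv{}&\big((j:=1\cup\dots\cup j:=n);\ \theta:=*;\ ?(\theta>0)\big)^d;\\&\bar\Lambda:=\Lambda;\ s:=0;\ \mathit{round}^*;\ ?\big(s=1\wedge(\neg Q\vee G)\big)\\ \mathit{round}\equiv{}&?Q;\ \bar r:=r;\ r:=*;\ ?\mathit{Cert};\ \kappa:=k_0;\ \alpha^\Lambda;\ s:=1\\ \mathit{Cert}\equiv{}&(k_0=\kappa\to r\le\bar r)\wedge\bigwedge_i u_i\ge y_i-r\\ G\equiv{}&\bigwedge_i\Big(j=i\to(k_i>\bar k_i\vee u_i<\bar b_i+\theta)\\&\qquad\quad\wedge\big(k_0>\bar k_0\vee(u_i<\bar y_i+\theta\wedge r<\theta)\big)\Big)\end{aligned}$$

Here $\bar\Lambda$ is a copy of the ledger, with components $\bar y,\bar b,\bar k,\bar\eta$. In each phase, Demon names a player $j$ and a precision $\theta$. After finitely many rounds, and at least one, Angel must have left the loop or show that each obligation for $j$ is released or met up to $\theta$. The number $r$ certifies the lower bound. It limits how far $u$ lies below the promise, and it may grow only after a deviation.

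**Example 2.** The formula of Example 1 is proved by loop induction for the $\times$-loop, which derives from FP, with the invariant

$$\eta=0\wedge b=y\wedge\big(y=(1,1)\vee y=(0,0)\big)\wedge r\ge0\wedge(k_0=\kappa\to u=y).$$

Angel recommends duration $y_i$ to player $i$ and promises $(0,0)$ after every deviation. She chooses $r=\max(0,y_1-u_1,y_2-u_2)$, which satisfies $\mathit{Cert}$. Each phase then takes at most three rounds:

- If the player other than $j$ deviates, both obligations are released.
- If nobody deviates for two rounds, then $u=y$ and $r=0$.
- If only $j$ deviates, then $j$ receives nothing in the next round, so $u_j\le0\le\bar b_j$.

After unfolding $\mathit{round}^*$ three times and solving the differential equations, only real arithmetic remains.

**Theorem 2 (Soundness).** *The $\mathsf{dGL}_{eq}$ calculus is sound.*

The loop axiom is the substantial case. See Appendix A.4. Since the axioms copy no subgames, applying all of them keeps formulas small.

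**Theorem 3 (Linear Reduction).** *From every $\mathsf{dGL}_{eq}$ formula $\varphi$, one can compute a $\mathsf{dGL}$ formula $\varphi^\sharp$ of size $O(n^2|\varphi|)$, counting each variable as one symbol. The equivalence $\varphi\leftrightarrow\varphi^\sharp$ is provable without any assumptions from $L$.*

See Appendix A.5.

**Theorem 4 (Completeness).** *For every number of players and every differentially expressive logic $L$, each valid $\mathsf{dGL}_{eq}$ formula is provable from valid formulas of $L$.*

*Proof.* If $\varphi$ is valid, then so is $\varphi^\sharp$, by Theorems 2 and 3. Fact 1 gives a proof of $\varphi^\sharp$ from valid formulas of $L$. Theorem 3 extends it to a proof of $\varphi$. ∎

The choice of liminf is essential. Let $\mathsf{dGL}_{eq}^{\sup}$ be the logic in which infinite plays pay $\limsup u_i$ instead. Call a calculus *effective* if its axioms and finitary rules are recursively enumerable.

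**Theorem 5 (Incompleteness for Limsup Payoffs).** *Some $\mathsf{Eq}$ formula of $\mathsf{dGL}_{eq}^{\sup}$ with two players, one while loop, payoffs in $[0,1]$ and $\varepsilon=0$ is equivalent to no $\mathsf{dGL}$ formula. No sound effective calculus proves all valid formulas of $\mathsf{dGL}_{eq}^{\sup}$ from the valid formulas of $\mathsf{dGL}$.*

The proof in Appendix A.6 uses a single limsup payoff to watch all loops of an arbitrary $\mathsf{dGL}$ formula at once.

## 7 Conclusion

Relative completeness extends from two semi-competitive players with Boolean goals to pure subgame-perfect $\varepsilon$-equilibria of $n$ players with liminf payoffs, provided the equilibrium payoffs are finite in every subgame. The reduction to $\mathsf{dGL}$ is compositional and, for fixed $n$, linear. For limsup payoffs no reduction to $\mathsf{dGL}$ exists.

Mixed strategies and joint deviations of coalitions are not treated here. It would also be interesting to determine which restricted classes of limsup payoffs still admit a relatively complete calculus.

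## References

1. Abou El Wafa, N., Platzer, A.: Differential equations as fixpoints and games. arXiv:2504.03495 (2025)
2. Abreu, D., Pearce, D., Stacchetti, E.: Toward a theory of discounted repeated games with imperfect monitoring. Econometrica 58(5) (1990)
3. Bradfield, J.C.: Fixpoints, games and the difference hierarchy. RAIRO Theor. Inform. Appl. 37(1) (2003)
4. Brice, L., Raskin, J.-F., van den Bogaard, M.: Subgame-perfect equilibria in mean-payoff games. arXiv:2101.10685 (2021)
5. Bruyère, V., Grandmont, C., Meunier, N., Raskin, J.-F.: Subgame perfection in graph games with ω-recognizable preference relations. arXiv:2609.22906 (2026)
6. Butte, J., Platzer, A.: Semi-competitive differential game logic. arXiv:2505.14688 (2025)
7. Butte, J., Platzer, A.: Three-player differential game logic. arXiv:2607.22359 (2026)
8. Chatterjee, K., Henzinger, T.A., Piterman, N.: Strategy logic. Inf. Comput. 208(6) (2010)
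9. Flesch, J., Predtetchinski, A.: A characterization of subgame-perfect equilibrium plays in Borel games of perfect information. Math. Oper. Res. 42(4) (2017)
10. Flesch, J., Predtetchinski, A.: Parameterized games of perfect information. Ann. Oper. Res. 287 (2020)
11. Le Roux, S., Pauly, A.: Equilibria in multi-player multi-outcome infinite sequential games. arXiv:1401.3325 (2014)
12. Meunier, N.: Multi-Player Quantitative Games: Equilibria and Algorithms. PhD thesis, Université de Mons (2016)
13. Pauly, M.: Programming and verifying subgame-perfect mechanisms. J. Log. Comput. 15(3) (2005). arXiv:cs/0211002
14. Platzer, A.: Differential game logic. ACM Trans. Comput. Log. 17(1) (2015)
15. Platzer, A.: Uniform substitution for differential game logic. In: IJCAR (2018)

## A Appendix

### A.1 Proof of Lemma 1

Let regular plays pay $u$. The right-hand side then says that some plan starts with $\eta=\varepsilon$, $y=w$, $b=w+\varepsilon$, $k=0$, and that all of its plays honor the ledger.

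For any plan with this start, induction on the depth of $h$ gives

$$b_i(h)=\varepsilon+\min_g y_i(g).\tag{1}$$

Here $g$ ranges over the nodes on the path to $h$, including $h$, such that nobody but $i$ deviates between $g$ and $h$.

*Right to left.* Take such a plan. The ledger is constant on the conforming play from $h$, so (H2) gives $\mathrm{val}(h)=y(h)\in\mathbb R^n$. In particular, $\mathrm{val}(\mathrm{root})=w$.

Suppose that nobody but $i$ deviates on $\pi$ after $h$. From $h$ on, $k_i$ is constant and $b_i$ does not increase. Hence (H1) and (1) give

$$\mathrm{out}_i(\pi)\le b_i(h)\le\mathrm{val}_i(h)+\varepsilon.$$

*Left to right.* Take an $\varepsilon$-equilibrium with payoff $w$ and put $y(h)=\mathrm{val}(h)$. This defines a plan, because $\mathrm{val}$ is finite and does not change along edges without deviators.

If $k_0$ is constant on $\pi$ from $h$ on, then $\pi$ is the conforming play from $h$, and (H2) follows.

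If $k_i$ is constant on $\pi$ from $h$ on, let $h'$ be any node of $\pi$ from $h$ on. For every $g$ that occurs in (1) for $h'$, nobody but $i$ deviates on $\pi$ after $g$. Thus $\mathrm{out}_i(\pi)\le\mathrm{val}_i(g)+\varepsilon$ for all these $g$, which gives $\mathrm{out}_i(\pi)\le b_i(h')$. This is (H1). ∎

### A.2 Proof of Lemma 2

A simultaneous induction on $\gamma$ shows that membership in a winning region yields a forcing strategy.

- For assignments, tests, differential equations and choices, the strategy is read off from the definition of the region.
- For $\gamma_1;\gamma_2$, the player forces the winning region of $\gamma_2$ in $\gamma_1$ and then continues.
- For $\gamma^d$, the two claims are exchanged.
- In $\varsigma_{\gamma^*}(X)$, player 1 stops if the state is in $X$. Otherwise she plays a round and forces an earlier stage. So she repeats only finitely often.
- The region $Z=\delta_{\gamma^*}(X)$ satisfies $Z\subseteq X\cap\delta_\gamma(Z)$. Player 2 forces $Z$ in every round, and infinite repetition is blamed on player 1.

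The converses follow because $\varsigma_\gamma(X)$ and $\delta_\gamma(X^{\mathbf C})$ are complementary. Indeed, a strategy forcing $X$ and an opposing strategy forcing $X^{\mathbf C}$ cannot both exist, as their common play shows.

The last claim is another induction on $\gamma$. For a loop, the states from which finitely many regular rounds can reach $X$ form the least fixpoint. ∎

### A.3 Proof of Theorem 1

Call a node *joint* if some play through it pays $(2,2)$. Such plays are finite. Every node has at most one mover.

*Joint nodes.* In every $0$-equilibrium, $\mathrm{val}(h)=(2,2)$ at all joint nodes. This follows by induction on the distance to a leaf paying $(2,2)$. The mover, if there is one, can go to a closer child and then conform, and so obtains 2. No other payoff vector has a component 2.

*Other nodes.* Below a non-joint node $h$, the game is zero-sum, with payoffs $-1,0,1$ for player 1. She obtains at least 1 iff the play is blamed on player 2 or $\gamma^\circ$ ends in $P$. She obtains at least 0 iff the play is blamed on player 2 or $\gamma^\circ$ ends in $\neg Q$.

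At a node with a mover, the rest of $\gamma^\circ$ is again the translation of a hybrid game. From any other node, a unique finite path leads to such a node or to a leaf. So Lemma 2 shows that both threshold games are determined at $h$. Hence there is a value $v(h)\in\{-1,0,1\}$ such that player 1 can guarantee at least $v(h)$ and player 2 can hold her to at most $v(h)$. Every equilibrium has $\mathrm{val}(h)=(v(h),-v(h))$, since otherwise one player would gain by switching to such a strategy.

Thus the equilibrium payoff $w$ is unique if it exists. Moreover, $w_1>0$ iff the root is joint or player 1 can force $P$. Likewise, $w_2>0$ iff the root is joint or player 2 can force $Q$. By Lemma 2 and Fact 2, these conditions are $\langle\gamma\rangle(P,Q)$ and $[\gamma](P,Q)$.

*Existence.* At joint nodes, recommend a child nearest to a leaf paying $(2,2)$. The conforming play then pays $(2,2)$, which nobody can improve.

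At non-joint nodes, use the standard construction for antagonistic games (cf. [11]). Each player follows a current strategy that guarantees the current value. A new one is chosen on entering the non-joint nodes, after an own deviation, and whenever the value changes.

If a player conforms from $h$ on, the value can change only in that player's favor. So it changes finitely often, and the player eventually follows a single strategy. That strategy guarantees a result at least as good for the player as $v(h)$. As this holds for both players, $\mathrm{val}(h)=(v(h),-v(h))$ and no deviation is profitable. ∎

### A.4 Proof of Theorem 2

The structural axioms and rules are sound for arbitrary monotone atomic games. Lemma 1 covers $\mathsf{Eq}$. It remains to treat the axioms $\langle\alpha^\Lambda\rangle P\leftrightarrow\langle\tau(\alpha)\rangle P$. Let $X$ be the truth set of $P$. It does not depend on the auxiliary variables.

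**Assignments, payments and conditionals.** These cases restate Definitions 2 and 4. For a payment, both sides are equivalent to $K(u)$.

**Moves.** A plan consists of a legal recommendation $\bar a$ and, for every legal action $a$, a ledger permitted by Definition 4. The formula $A$ defines legality, and $\mathit{upd}$ produces exactly the permitted ledgers. Apart from auxiliary variables, $\mathit{eff}$ produces exactly the final state for $a$. So both sides say that these choices can be made with every resulting state in $X$.

**Sequential composition.** A plan for $\alpha;\beta$ restricts to a plan for $\alpha$ and to a plan for $\beta$ from each regular leaf of $\alpha$. Conversely, any such family of plans combines to a plan for $\alpha;\beta$. Honoring the ledger depends only on tails, so

$$\varsigma_{(\alpha;\beta)^\Lambda}(X)=\varsigma_{\alpha^\Lambda}(\varsigma_{\beta^\Lambda}(X)).$$

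**Loops.** Heads and rounds refer to the outermost execution of $\mathsf{while}_u\,Q\,\mathsf{do}\,\alpha$. Let $\omega_0$ arise from $\omega$ by $r:=0;\kappa:=k_0-1$. By the description of $\times$ in Section 3, the right-hand side holds in $\omega$ iff $\omega_0$ lies in some set $Z$ with

$$Z\subseteq(Q^{\mathbf C}\cap X)\cup(Q\cap\varsigma_{\mathit{phase}}(Z)).\tag{2}$$

Given $Z$, let $Y$ be the set of states in $Z$ that satisfy $s=1\wedge(\neg Q\vee G)$, and let $V=\varsigma_{\mathit{round}^*}(Y)$. *Opening a phase* means choosing a player $j$ and some $\theta>0$, and then executing $\bar\Lambda:=\Lambda;s:=0$. A state is in $\varsigma_{\mathit{phase}}(Z)$ iff every way of opening a phase leads into $V$. The game $\alpha^\Lambda$ neither reads nor changes the auxiliary variables.

*Right to left.* Let $Z$ satisfy (2) and contain $\omega_0$. A plan is built round by round, keeping values of the auxiliary variables at the heads. It starts in $\omega_0$.

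Suppose the current head has a state in $Z$ and no phase is running. If $Q$ is false, the state is in $X$ by (2). Otherwise open the next phase, where phase number $p$ uses $\theta=1/p$ and the player $j\equiv p\pmod n$. The state is now in $V$. It is not in $Y$, because $s=0$.

Whenever the state is in $V\setminus Y$, let $\xi$ be its least stage. Then it lies in $\varsigma_{\mathit{round}}(\bigcup_{\zeta<\xi}V^\zeta)$. So $Q$ holds, some $r$ satisfies $\mathit{Cert}$, and some plan for $\alpha$ achieves, after $s:=1$, the union of the earlier stages. Use this $r$ and this plan for the round. The phase ends at the first head whose state is in $Y\subseteq Z$. Since stages decrease, no phase has infinitely many rounds.

All regular plays of the resulting plan end in $X$. A non-regular play with finitely many rounds honors the ledger, because the plan of its last round does. Any other play has infinitely many phases, and $G$ holds at the end of each. Two conditions remain to be checked for such a play.

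- **(H1).** Let $k_i$ be constant from some node on, and let $h$ be any later node. Then $b_i$ does not increase after $h$. Every phase $p$ with $j=i$ that is opened after $h$ ends at a head with
 $$u_i<\bar b_i+1/p\le b_i(h)+1/p.$$
 Hence $\liminf u_i\le b_i(h)$.
- **(H2).** Let $k_0$ be eventually constant, so that $y$ is eventually constant too. All late phases $p$ with $j=i$ end with $u_i<y_i+1/p$ and $r<1/p$. The first inequality gives $\liminf u_i\le y_i$. By $\mathit{Cert}$, the value $r$ is eventually nonincreasing, so its limit is at most $0$. Also by $\mathit{Cert}$, $u_i\ge y_i-r$ at every head. Hence $\liminf u_i\ge y_i$.

*Left to right.* Fix a plan from $\omega$ that achieves $X$. For a head $g$, let $r(g)$ be the least $r\ge0$ such that $u_i\ge y_i-r$ holds for all $i$ at all heads of the conforming play from $g$, starting with $g$. The promise $y$ is constant on that play.

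The number $r(g)$ exists. Either that play has finitely many heads, or (H2) gives $\liminf u_i=y_i$ for all $i$. In the second case, $r(g')$ also tends to $0$ along its heads $g'$. Furthermore, $r(g')\le r(g)$ whenever nobody deviates between consecutive heads $g$ and $g'$.

Say that a state *belongs to* a head $g$ if:

- apart from auxiliary variables, it is the state at $g$ with the ledger of the plan at $g$; and
- $r=r(g^-)$ and $\kappa=k_0(g^-)$, where $g^-$ is the preceding head. At the first head, $r=0$ and $\kappa=k_0-1$ instead.

The remaining auxiliary variables are arbitrary. Let $Z$ be the set of states that belong to some head. Then $\omega_0\in Z$. In every state belonging to $g$, the choice $r:=r(g)$ passes $\mathit{Cert}$. It remains to prove (2).

Take a state belonging to $g$. If $Q$ is false, it lies in $X$ because the plan achieves $X$. Otherwise open a phase with any $j=i$ and any $\theta>0$, and suppose that the resulting state is not in $V$.

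Then this state is not in $\varsigma_{\mathit{round}}(V)$. The tests $Q$ and $\mathit{Cert}$ are passed with $r(g)$, and the non-regular plays of the given plan in this round honor the ledger. So some regular play of the round must lead to a state outside $V$. That state belongs to the next head and has $s=1$. It is not in $Y$, so $Q$ holds and $G$ fails there.

Repeating this argument yields a play $\pi$ with infinitely many heads, on which $G$ fails at every head after $g$. Throughout, $j$, $\theta$ and $\bar\Lambda$ are fixed, and $\bar\Lambda$ is the ledger at $g$. But $\pi$ honors the ledger, and each of the following cases gives a contradiction.

- If $k_i$ increases after $g$, then so does $k_0$. From then on $G$ holds.
- If $k_0$ increases after $g$ but $k_i$ does not, then $b_i$ never exceeds $\bar b_i$. By (H1), $\liminf u_i\le\bar b_i$. So $G$ holds at infinitely many heads.
- If $k_0$ does not increase after $g$, then $\pi$ is the conforming play from $g$. By (H1) and (H2), $\liminf u_i=\bar y_i\le\bar b_i$. Also $r$ tends to $0$. Again $G$ holds at infinitely many heads.

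Hence every way of opening a phase leads into $V$, which proves (2). ∎

### A.5 Proof of Theorem 3

Replace every $\mathsf{Eq}$ formula by the right-hand side of Lemma 1. Then repeatedly replace $\alpha^\Lambda$ by $\tau(\alpha)$. Each replacement uses entirely new variables for the ledger or the auxiliary variables it introduces. The process terminates, since $\tau(\alpha)$ applies $\Lambda$ only to proper subgames of $\alpha$. Write $\sharp$ for its result on formulas and hybrid games.

Each construct of an $n$-player game is replaced once. Its replacement adds $O(n^2)$ symbols and a bounded number of copies of its own terms and $\mathsf{dGL}$ formulas. This gives the size bound.

Let $S(\gamma)$ be the set of new variables introduced in translating $\gamma$. They do not occur in $\gamma$. They are not free in $\gamma^\sharp$ either, because each is assigned before it is read. The following are shown provable, by simultaneous induction along the recursion that defines $\sharp$:

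1. $\varphi\leftrightarrow\varphi^\sharp$;
2. $\langle\gamma\rangle P\leftrightarrow\langle\gamma^\sharp\rangle P$, for every $P$ in which no variable of $S(\gamma)$ is free.

For claim 1, connectives and quantifiers follow by congruence. Modalities follow from claim 2, rule M and the axiom for $[\gamma]$. For an $\mathsf{Eq}$ formula, apply its axiom and then the induction hypothesis.

For claim 2, assignments and differential equations are unchanged. Tests follow from claim 1. Choices and duals follow from their axioms. For $\alpha^\Lambda$, the side condition of its axiom holds by the assumption on $P$, and the induction hypothesis applies to $\tau(\alpha)$.

For $\gamma_1;\gamma_2$, the hypothesis for $\gamma_2$ and rule M give

$$\langle\gamma_1\rangle\langle\gamma_2\rangle P\leftrightarrow\langle\gamma_1\rangle\langle\gamma_2^\sharp\rangle P.$$

No variable of $S(\gamma_1)$ is free in $\langle\gamma_2^\sharp\rangle P$, so the hypothesis for $\gamma_1$ finishes this case.

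For $\gamma^*$, put $J\equiv\langle\gamma^*\rangle P$ and $J'\equiv\langle(\gamma^\sharp)^*\rangle P$. No variable of $S(\gamma)$ is free in either. The unfolding axiom and the hypothesis for $\gamma$ prove

$$P\vee\langle\gamma\rangle J'\to J'\qquad\text{and}\qquad P\vee\langle\gamma^\sharp\rangle J\to J.$$

Rule FP yields $J\to J'$ and $J'\to J$. ∎

### A.6 Proof of Theorem 5

**Step 1: Formulas as games.** For each $\mathsf{dGL}$ formula $P$, one can compute a hybrid game $\gamma_P$ with only atomic tests and no evolution domain constraints, such that $\varsigma_{\gamma_P}(X)=P$ for all $X$.

First remove evolution domain constraints, which are definable by hybrid games without them [14]. Express $\forall$ and $[\gamma]$ by negation. Then put

$$\gamma_{e\ge\tilde e}\equiv\ ?(e\ge\tilde e);(?\bot)^d,\qquad\gamma_{\neg P}\equiv\gamma_P^d,\qquad\gamma_{P\wedge Q}\equiv\gamma_P\cap\gamma_Q,$$

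$$\gamma_{\exists xP}\equiv x:=*;\gamma_P,\qquad\gamma_{\langle\gamma\rangle P}\equiv\hat\gamma;\gamma_P.$$

Here $\hat\gamma$ replaces every test $?Q$ of $\gamma$ by $\gamma_Q\cap{?\top}$. The claim follows by induction.

For closed $P$, let $T_P$ be the tree of $\gamma_P^\circ$ in the state where all variables are $0$. By Lemma 2 with $X=\emptyset$, the formula $P$ is true iff Angel has a strategy in $T_P$ all of whose plays are blamed on Demon.

**Step 2: Coding.** The formula $\langle t:=0;(t:=t+1)^*\rangle\,t=x$ defines $\mathbb N$. So $\mathsf{dGL}$ defines every relation that is first-order definable in $(\mathbb R,+,\cdot,<,\mathbb N)$. That structure admits the usual codings of second-order arithmetic: syntax by natural numbers, sequences of reals by single reals, and continuous functions by their values at rational points.

Let a real $c$ code a closed formula $P$ together with a finite path from the root of $T_P$. The path records the remaining program and the values of its variables at every node. Extending a path by one edge is definable uniformly in $P$. For a differential equation, this amounts to asserting that some continuous function satisfies the corresponding integral equation.

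Hence a $\mathsf{dGL}$ formula $\mathit{Next}(c,a,\tilde c,v)$ expresses the following.

- If the path $c$ ends in an inner node, then $\tilde c$ extends it by one edge. If Demon moves there, this edge is the action $a$, or the action $0$ if $a$ is illegal. If the edge begins a round of an execution of one of Angel's loops, and the first round of that execution began at depth $m$, then $v=1/(m+1)$. Otherwise $v=0$.
- If $c$ ends in a leaf blamed on Demon, then $\tilde c=c$ and $v=0$.
- At all other leaves, $\mathit{Next}$ is false.

Consider the values $v$ along an infinite play of $T_P$. If the play is blamed on Angel, one of her loop executions has infinitely many rounds. Then some value $1/(m+1)$ occurs infinitely often, and $\limsup v>0$.

If the play is blamed on Demon, each of Angel's loop executions has finitely many rounds. Different executions begin their first rounds at different depths. So each value $1/(m+1)$ occurs finitely often, and $\limsup v=0$.

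**Step 3: A universal game.** Let

$$\begin{aligned}\alpha\equiv\mathsf{while}_{(0,v)}\ \top\ \mathsf{do}\ \big(&a:\in_2\top;\ \tilde c:\in_1\top;\ v:\in_1\top;\\&\mathsf{if}\ \mathit{Next}(c,a,\tilde c,v)\ \mathsf{then}\ c:=\tilde c\ \mathsf{else}\ \mathsf{pay}(0,1)\big),\end{aligned}$$

and let $F(c)\equiv\mathsf{Eq}(\alpha,(0,0),0,(0,0))$. Player 1 always receives $0$, and the payoff of player 2 lies in $[0,1]$.

Let $c$ code $P$ and the root of $T_P$. Player 1 then plays Angel's part in $T_P$, and player 2 plays Demon's. By Steps 1 and 2, $P$ is true iff player 1 has a strategy $\sigma$ in $\alpha$ all of whose plays give player 2 the payoff $0$.

This is equivalent to $F(c)$. Given an equilibrium with payoff $(0,0)$, its recommendations to player 1 form such a strategy, by the equilibrium inequality for player 2 at the root.

Conversely, given $\sigma$, always recommend $0$ to player 2. Recommend $\sigma$ to player 1 as long as she has followed it. After she has deviated, recommend $\tilde c=0$ and $v=-1$, which makes $\mathit{Next}$ false. In every subgame, the payoff of player 2 is then independent of his own actions. It is $0$ before a deviation of player 1 and $1$ afterwards. Player 1 is indifferent between all plays. So the profile is a $0$-equilibrium with payoff $(0,0)$.

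**Step 4: Diagonalization.** Let $W\subseteq\mathbb N$ be the set of Gödel numbers of valid $\mathsf{dGL}$ formulas. A formula is valid iff its universal closure is true. So, by Step 3, $W$ is defined by a formula built from $F$ and $\mathsf{dGL}$ formulas with first-order connectives.

Suppose that $F$ had a $\mathsf{dGL}$ equivalent. Let $P_0,P_1,\dots$ effectively list the $\mathsf{dGL}$ formulas with at most $x$ free. Then some $P_l$ would define the set

$$\{m\in\mathbb N:\ \forall x(x=m\to P_m)\text{ is not valid}\}.$$

This is contradictory at $m=l$, which proves the first claim.

The complement of the Turing jump $W'$ is arithmetical in $W$. It is therefore defined by a formula $H(x)$ of $\mathsf{dGL}_{eq}^{\sup}$, so that $m\notin W'$ iff $\forall x(x=m\to H(x))$ is valid.

In an effective calculus, the formulas provable from valid $\mathsf{dGL}$ formulas are recursively enumerable in $W$. If the calculus were sound and complete relative to $\mathsf{dGL}$, the complement of $W'$ would be recursively enumerable in $W$. Then $W'$ would be computable from $W$, which is impossible. ∎
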